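# THE NUMBER OF PROJECTIONS NEEDED FOR SOLVING MONOTONE LIPSCHITZ VARIATIONAL INEQUALITIES ON CONVEX BODIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine, up to logarithmic factors, how many metric projections a deterministic method needs in the worst case to solve a variational inequality with Minty gap $\varepsilon$ in an infinite dimensional Hilbert space. The operator is monotone and Lipschitz continuous on the whole space. The feasible set lies between two given balls, is accessible only through its projection, and is $p$-smooth and $q$-convex, where $1\le p\le 2\le q\le\infty$. Provided that the constants of this class of sets are not too restrictive, the answer is $\varepsilon^{-\theta}$, where
$$\theta=\frac{1/p-1/q}{\max\{1,\ 1/p+1/q\}}.$$
This gives $\varepsilon^{-1}$ for general bodies, $\varepsilon^{-1/2}$ for smooth bodies and $\varepsilon^{-1/3}$ for strongly convex bodies. The upper bound is attained by a self-adaptive algorithm which uses neither the Lipschitz constant nor $p$ and $q$, and which evaluates the operator $O(\varepsilon^{-1})$ times up to logarithmic factors. The lower bound holds even for an affine operator which is known in advance. Finally, we give an example in $L^2([0,1])$.

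**Keywords.** Metric projection; Oracle complexity; Self-adaptive method; Tseng extragradient method; Variational inequality problem.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space with closed unit ball $\mathbb B$, let $C\subset H$ be closed and convex, and let $A:H\to H$ be monotone and $L$-Lipschitz continuous. The variational inequality problem (VIP) asks for a point $x^*\in C$ with
$$\langle Ax^*,y-x^*\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
We write $VI(C,A)$ for its solution set. We suppose that $C$ is bounded and contains a known ball, so that, after a translation and a dilation, $r\mathbb B\subset C\subset\mathbb B$ for some $r>0$. A point $x\in C$ is an *$\varepsilon$-solution* if its Minty gap satisfies
$$\operatorname{Gap}(x):=\sup_{y\in C}\langle Ay,x-y\rangle\le\varepsilon.\tag{1.2}$$
By Minty's lemma, the $0$-solutions are the solutions of VIP (1.1).

Each evaluation of the metric projection $P_C$ is an optimization problem of its own, and much work on VIP (1.1) aims at saving such evaluations. The extragradient method of Korpelevich [8],
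$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n),$$
projects twice per iteration. The method of Tseng [20],
$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=y_n-\lambda(Ay_n-Ax_n),\tag{1.3}$$
projects once. The subgradient extragradient method of Censor, Gibali and Reich [4] also projects onto $C$ once, and then uses a supporting half-space. With averaging, the first two methods give an $\varepsilon$-solution after $O(L/\varepsilon)$ iterations [13, 14]. These modifications therefore save a constant factor in the number of projections.

Tong and Tian [19] combined (1.3) with an Armijo rule, a Mann step and the hybrid steepest descent method of Yamada [23]. They obtained strong convergence without knowledge of $L$. They also raised the question of whether the remaining projection can be avoided. Yamada's method does this if the operator is strongly monotone and the feasible set is given as a fixed point set. For the merely monotone operator $A$, however, the algorithm of [19] still projects in every iteration. This leads to the following problem: *how many projections are really needed to solve VIP (1.1)?*

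Several related results are known. The lower bounds of [16, 17] count evaluations of the operator, and those of [21] count calls to proximal oracles in finite-sum minimization. For nonsmooth convex minimization, Thekumparampil, Jain, Netrapalli and Oh [18] reduced the number of projections from $O(\varepsilon^{-2})$ to $O(\varepsilon^{-1})$. For the sum of a monotone operator and a Lipschitz gradient, the sliding method of Lan and Ouyang [9] evaluates the gradient only $O(\varepsilon^{-1/2})$ times. This is the closest precedent for our result on smooth sets. In minimization, curvature of the feasible set accelerates Frank–Wolfe methods [6, 7] and methods based on the gauge of the set [1, 12]. Methods which use constraint functions instead of $P_C$ are studied, e.g., in [24].

Motivated by these results, we solve the above problem for deterministic methods on the whole scale of $p$-smooth and $q$-convex bodies (Definition 2.1). Here $p=1$ means that no smoothness is assumed, and $q=\infty$ means that no uniform convexity is assumed. Let $\|A0\|\le G$ and $0<\varepsilon\le\min\{G,L\}$, and put
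$$d=\frac1p-\frac1q,\qquad \omega=\frac{1/p-1/q}{1/p+1/q},\qquad
\mathcal N=\min\Big\{\Big(\frac G\varepsilon\Big)^{d},\Big(\frac L\varepsilon\Big)^{\omega}\Big\}.\tag{1.4}$$
We prove that, up to constants and logarithmic factors, $\mathcal N$ projections and $L/\varepsilon$ evaluations of $A$ suffice. We also prove that a constant multiple of $\mathcal N$ projections is necessary if $H$ is infinite dimensional, $r\le1/4$ and the constant $K$ in Definition 2.1 is large enough. For fixed $G$ and $L$, the order of $\mathcal N$ is $\varepsilon^{-\theta}$ with $\theta=\min\{d,\omega\}$.

Thus Tseng's method uses the optimal order of projections on general bodies. As soon as $p>1$ or $q<\infty$, all but a vanishing fraction of its projections can be avoided. To our knowledge, formula (1.4) is new, including the exponent $1/3$ for strongly convex bodies.

The tools that we combine are known. They are the squared gauge [1, 12], the Peaceman–Rachford operator [11], Halpern's iteration with inexact resolvents [5, 10], restarts [15], and the resisting oracle technique [16].

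Section 2 contains the definitions and auxiliary lemmas. Section 3 presents the algorithm, the upper bound, the lower bound and a strongly convergent version. Section 4 gives an example.

## 2. PRELIMINARIES

In this section, we fix $1\le p\le2\le q\le\infty$, $K\ge2$ and $0<r\le1$, and we put
$$a=1/q,\qquad b=1-1/p.$$
Then $a,b\in[0,\frac12]$ and $d=1-a-b$. We use the convention $0^0=1$. A *normal* to $C$ at $y\in C$ is a vector $\nu$ with $\langle\nu,z-y\rangle\le0$ for all $z\in C$.

**Definition 2.1.** The class $\mathcal C(p,q,K,r)$ consists of the closed convex sets $C$ with $r\mathbb B\subset C\subset\mathbb B$ such that, for every $y\in C$ and every unit normal $\nu$ at $y$,

(i) ($p$-smoothness) $\operatorname{dist}(z,C)\le K\|z-y\|^p$ whenever $\langle\nu,z-y\rangle\le0$;

(ii) ($q$-convexity) $\|z-y\|\le K\langle\nu,y-z\rangle^{1/q}$ whenever $z\in C$.

**Remark 2.1.** Condition (i) says that supporting half-spaces approximate $C$ to order $p$. It always holds for $p=1$. Condition (ii) always holds for $q=\infty$. We call $C$ *smooth* if $p=2$ and *strongly convex* if $q=2$.

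For a continuous convex function $f$ and $\xi\in\partial f(y)$, write $D_f(z,y)=f(z)-f(y)-\langle\xi,z-y\rangle$. We recall from [22] that, in a Hilbert space,
$$D_{\|\cdot\|^p}(z,y)\le c_p\|z-y\|^p,\qquad D_{\|\cdot\|^q}(z,y)\ge c_q\|z-y\|^q\quad(q<\infty),\tag{2.1}$$
where $c_p,c_q>0$ depend only on the exponents. For $p=1$, the first inequality is immediate with $c_1=2$.

**Lemma 2.1.** *Let $f:H\to\mathbb R$ be continuous and convex with $f(0)=0$, and let $C=\{f\le1\}$ satisfy $r\mathbb B\subset C\subset\mathbb B$. Let $M\ge1$. Suppose that, for $y\in C$, $\xi\in\partial f(y)$ and $\|z-y\|\le2$,*
$$\|\xi\|\le M,\qquad M^{-1}\|z-y\|^q\le D_f(z,y)\le M\|z-y\|^p,$$
*where the lower bound is omitted if $q=\infty$. Then $C\in\mathcal C(p,q,2M,r)$.*

*Proof.* Let $\nu$ be a unit normal at $y$. Since $f(0)<1$, we have $f(y)=1$ and $\nu=\xi/\|\xi\|$ for some $\xi\in\partial f(y)$. If $q<\infty$ and $z\in C$, then $\|z-y\|^q\le M\langle\xi,y-z\rangle\le M^2\langle\nu,y-z\rangle$. This gives (ii).

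Condition (i) is trivial if $z\in C$ or $\|z-y\|>1$. Otherwise $1<f(z)\le1+M\|z-y\|^p$ and $z/f(z)\in C$. Hence $\operatorname{dist}(z,C)\le\|z\|(f(z)-1)\le2M\|z-y\|^p$. □

From now on, let $C\in\mathcal C(p,q,K,r)$. Its gauge and support function are
$$\gamma(x)=\inf\{t>0:x\in tC\},\qquad\sigma(u)=\sup_{x\in C}\langle u,x\rangle.$$
We have $\|x\|\le\gamma(x)\le\|x\|/r$, $r\|u\|\le\sigma(u)\le\|u\|$ and $\langle u,x\rangle\le\sigma(u)\gamma(x)$. Moreover, $\gamma$ is $1/r$-Lipschitz and $\sigma$ is $1$-Lipschitz. The functions $\varphi=\gamma^2/2$ and $\varphi^*=\sigma^2/2$ are Fenchel conjugates. Put
$$\Phi(x,u)=\varphi(x)+\varphi^*(u)-\langle u,x\rangle\ \ge\ \tfrac12(\gamma(x)-\sigma(u))^2.\tag{2.2}$$
The relation $j\in\partial\varphi(y)$ is equivalent to $\Phi(y,j)=0$, that is, to $\sigma(j)=\gamma(y)$ and $\langle j,y\rangle=\gamma(y)^2$. In this case, expanding both sides gives
$$\Phi(x,u)=\Phi(x,j)+\Phi(y,u)-\langle x-y,u-j\rangle,\quad\forall x,u\in H.\tag{2.3}$$

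**Lemma 2.2.** *For each $R>0$, there is $c=c(p,q,K,r,R)$ such that, for $x,y,u\in R\mathbb B$ and $j\in\partial\varphi(y)$,*

(i) $\|x-y\|\le c\,\Phi(x,j)^a$;

(ii) $\Phi(x,j)\le c\|x-y\|^{1/(1-b)}$;

(iii) $\|u-j\|\le c\,\Phi(y,u)^b$;

(iv) $\Phi(y,u)\le c\|u-j\|^{1/(1-a)}$.

*Proof.* All vectors and all values of $\Phi$ below are bounded in terms of $R$ and $r$. Note that $1/(1-b)=p$.

Put $t=\gamma(x)$ and $s=\gamma(y)$. If $st=0$, then $\Phi(x,j)=\frac12(t-s)^2$ and $\|x-y\|\le|t-s|\le\|x-y\|/r$, so (i) and (ii) hold. Otherwise, write $x=t\hat x$, $y=s\hat y$ and $j=sn$. Then $n$ is a normal at $\hat y$, $\langle n,\hat y\rangle=1$, $1\le\|n\|\le1/r$, and
$$\Phi(x,j)=\tfrac12(t-s)^2+E,\qquad E=st\langle n,\hat y-\hat x\rangle=s(\gamma(x)-\langle n,x\rangle)\ge0.$$

(i) By $q$-convexity,
$$\|x-y\|\le|t-s|+\min\{s,t\}\|\hat x-\hat y\|\le\sqrt{2\Phi(x,j)}+K\min\{s,t\}^{1-2a}\Phi(x,j)^a.$$
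Since $a\le\frac12$, this gives (i).

(ii) Since $|t-s|\le\|x-y\|/r$ and $p\le2$, it suffices to estimate $E$. If $\|x-y\|\ge rs/2$, then
$$E\le2s\|x-y\|/r\le4\|x-y\|^2/r^2.$$
Otherwise $m:=\langle n,x\rangle\in[s/2,3s/2]$. The point $z=x/m$ satisfies $\langle n,z-\hat y\rangle=0$ and $\|z-\hat y\|\le(1+1/r)\|x-y\|/m$. By $p$-smoothness,
$$E=sm(\gamma(z)-1)\le\frac{sm}{r}\operatorname{dist}(z,C)\le c\,s^{2-p}\|x-y\|^p.$$

(iii) We may assume that $p>1$ and $\Phi(y,u)\le1$. Apply (2.3) to $x=y+he$, where $\|e\|=1$ and $0<h\le1$, and use (ii) with radius $R+1$. Since $\Phi\ge0$, we get
$$h\langle e,u-j\rangle\le\Phi(y,u)+ch^p.$$
Now take $h=\Phi(y,u)^{1/p}$, or let $h\to0$ if this number is zero.

(iv) Choose $x\in\partial\varphi^*(u)$. Then $\Phi(x,u)=0$ and $\|x\|\le\gamma(x)=\sigma(u)\le R$. By (2.3) and (i), the number $S=\Phi(x,j)+\Phi(y,u)$ satisfies $S\le\|x-y\|\|u-j\|\le cS^a\|u-j\|$. This gives (iv). □

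One projection decides whether a point belongs to $C$. The next lemma shows that the other quantities which we need are also cheap. We write $\operatorname{prox}_{\tau\varphi}=(I+\tau\partial\varphi)^{-1}$.

**Lemma 2.3.** *Let $z\in H$ and $\tau,\eta>0$. Each of $\gamma(z)$, $\sigma(z)$ and $\operatorname{prox}_{\tau\varphi}(z)$ can be computed with error at most $\eta$ by $O(\log(2+\|z\|/(r\eta)))$ projections onto $C$.*

*Proof.* For $\gamma(z)$, bisect $[0,\|z\|/r]$ by testing whether $z/t\in C$. For $\sigma(z)$, put $y=P_C(z/\eta)$. Then $\langle z,x-y\rangle\le\eta\langle y,x-y\rangle\le\eta$ for all $x\in C$, so $0\le\sigma(z)-\langle z,y\rangle\le\eta$.

Now let $y^*=\operatorname{prox}_{\tau\varphi}(z)$, $t^*=\gamma(y^*)$ and $n^*=z-y^*$. Then $\sigma(n^*)=\tau t^*$ and $\langle n^*,y^*\rangle=t^*\sigma(n^*)$. Also $t^*\le\|z\|/r$, because $\|y^*\|\le\|z\|$.

For $t>0$, one projection gives $y=tP_C(z/t)$, $n=z-y$ and $\sigma(n)=\langle n,y\rangle/t$. Since $\gamma(y)\le t$,
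$$-\|y-y^*\|^2=\langle n-n^*,y-y^*\rangle\ge(\sigma(n)-\sigma(n^*))(t-t^*).$$
As $\sigma$ is $1$-Lipschitz, this implies $\|y-y^*\|\le|t-t^*|$. It also implies
$$(\tau t-\sigma(n))(t-t^*)\ge\tau(t-t^*)^2.$$
Hence the sign of $\tau t-\sigma(n)$ allows us to locate $t^*$ by bisection. □

**Lemma 2.4.** *Let $M:H\to H$ be $1$-strongly monotone and $\kappa$-Lipschitz continuous, where $\kappa\ge1$. Starting from $w=0$, iterate*
$$v=w-sMw,\qquad w^+=v-s(Mv-Mw),$$
*where $s$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ with $s\|Mv-Mw\|\le\frac12\|v-w\|$. Then a point with $\|Mw\|\le\eta$ is found after $O(\kappa\log(2\kappa)\log(2+\kappa\|M0\|/\eta))$ evaluations of $M$.*

*Proof.* This is the Armijo–Tseng step of [19, 20] without constraints. The test holds for $s\le1/(2\kappa)$. Hence each search makes $O(\log(2\kappa))$ trials and returns $s\ge1/(4\kappa)$. If $w^*$ is the zero of $M$, then
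$$\begin{aligned}\|w^+-w^*\|^2&=\|w-w^*\|^2-2s\langle Mv,v-w^*\rangle+s^2\|Mv-Mw\|^2-\|v-w\|^2\\&\le\|w-w^*\|^2-2s\|v-w^*\|^2-\tfrac34\|v-w\|^2\\&\le\Big(1-\frac1{4\kappa}\Big)\|w-w^*\|^2.\end{aligned}$$
It remains to note that $\|w^*\|\le\|M0\|$ and $\|Mw\|\le\kappa\|w-w^*\|$. □

**Lemma 2.5.** [10] *Let $T:H\to H$ be nonexpansive with a fixed point $z^*$, and let $z_{n+1}=\frac1{n+2}z_0+\frac{n+1}{n+2}Tz_n$. Then $\|z_n-z^*\|\le\|z_0-z^*\|$ and*
$$\|z_n-Tz_n\|\le\frac{2\|z_0-z^*\|}{n+1},\quad\forall n\ge0.$$

Unless stated otherwise, $c$ and the constants in $O(\cdot)$ below depend only on $p,q,K,r$. They may change from line to line.

## 3. MAIN RESULTS

In this section, we call a pair $(A,C)$ *admissible* if $C\in\mathcal C(p,q,K,r)$ and $A:H\to H$ is monotone and $L$-Lipschitz continuous with $\|A0\|\le G$. We assume that $0<\varepsilon\le\min\{G,L\}$, and we put $\ell=\log(2(G+L)/\varepsilon)$.

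For $\lambda>0$, the operator $A+\lambda\partial\varphi$ is maximal monotone and coercive, so it has a zero [2]. We fix one, denote it by $x_\lambda$, and put $j_\lambda=-Ax_\lambda/\lambda\in\partial\varphi(x_\lambda)$. The quality of an approximate zero $w$ is measured by
$$\Delta_\lambda(w)=\Phi(w,-Aw/\lambda).$$
Our algorithm searches for a multiplier $\lambda$ by means of two procedures.

**Procedure $\operatorname{Halve}(\lambda,\delta,w)$.** Put $B=A/\lambda$. For $k=1,2,\dots$ and for each $s\in\{2^i:i\in\mathbb Z\}$ with $\delta\le s\le k$, perform the following run.

(a) Set
$$N=2^k,\qquad\tau=\frac{s}{\delta N},\qquad\eta=\frac{\delta\min\{1,\tau\}}{N^2},\qquad z_0=w+\tau Bw.$$

(b) For $n=0,\dots,N$, use Lemmas 2.4 and 2.3 to compute $w_n$ and $y_n$ with
$$\|w_n+\tau Bw_n-z_n\|\le\eta,\qquad\|y_n-\operatorname{prox}_{\tau\varphi}(2w_n-z_n)\|\le\eta,$$
and set
$$z_{n+1}=\frac1{n+2}z_0+\frac{n+1}{n+2}\big(z_n+2(y_n-w_n)\big).$$

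(c) Use Lemma 2.3 to compute $\Delta_\lambda(w_N)$ and $\Delta_\lambda(y_N)$ with error at most $\delta/8$. If a computed value is at most $3\delta/8$, stop and return the corresponding point.

**Procedure $\operatorname{Solve}(\lambda,w)$.** Set $\delta=1$. While $\lambda\delta>\varepsilon/16$, replace $w$ by $\operatorname{Halve}(\lambda,\delta,w)$ and then $\delta$ by $\delta/2$. Return $w$.

**Algorithm 3.1.**

**Step 1:** Given $\varepsilon$ and $r$, set $\lambda=2\|A0\|+\varepsilon$ and $w=\operatorname{Solve}(\lambda,0)$.

**Step 2:** If $\lambda\le\varepsilon$, return $w$. Otherwise compute $w'=\operatorname{Solve}(\lambda/2,w)$. If $w'\in C$, replace $(\lambda,w)$ by $(\lambda/2,w')$ and repeat Step 2.

**Step 3:** Set $(\lambda_+,w_+)=(\lambda,w)$ and $(\lambda_-,w_-)=(\lambda/2,w')$. While $\lambda_+-\lambda_->\varepsilon/16$, compute
$$\mu=(\lambda_++\lambda_-)/2,\qquad v=\operatorname{Solve}(\mu,w),$$
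and let $(\mu,v)$ replace $(\lambda_+,w_+)$ if $v\in C$, and $(\lambda_-,w_-)$ if $v\notin C$.

**Step 4:** While $\|w_+-w_-\|>r\varepsilon/(2\lambda_+)$, let the midpoint $(w_++w_-)/2$ replace $w_+$ if it belongs to $C$, and $w_-$ otherwise. Return $w_+$.

The numbers $L,G,p,q,K$ do not occur in the algorithm.

**Lemma 3.1.** *Let $\lambda>0$, $w\in H$ and $u=-Aw/\lambda$. Then*

(i) $\Phi(w,j_\lambda)+\Phi(x_\lambda,u)\le\Delta_\lambda(w)$, *and hence* $|\gamma(w)-\gamma(x_\lambda)|\le\sqrt{2\Delta_\lambda(w)}$;

(ii) $\gamma(x_\lambda)\le\|A0\|/\lambda$, *and* $\gamma(x_\mu)\le2\gamma(x_\lambda)$ *for* $\mu\in[\lambda/2,\lambda]$;

(iii) $\langle Ay,w-y\rangle\le\lambda\big(\frac12-\varphi(w)+\Delta_\lambda(w)\big)$ *for all* $y\in C$.

*Proof.* (i) Monotonicity gives $\langle w-x_\lambda,u-j_\lambda\rangle\le0$. Now apply (2.3) and (2.2).

(ii) Put $s=\gamma(x_\lambda)$ and $t=\gamma(x_\mu)$. We have
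$$\lambda s^2=-\langle Ax_\lambda,x_\lambda\rangle\le-\langle A0,x_\lambda\rangle\le\|A0\|s$$
and
$$0\ge\langle\lambda j_\lambda-\mu j_\mu,x_\lambda-x_\mu\rangle\ge(\lambda s-\mu t)(s-t).$$
So either $t\le s$ or $\mu t\le\lambda s$. In both cases $t\le2s$.

(iii) We have
$$\langle Ay,w-y\rangle\le\lambda\langle u,y-w\rangle\le\lambda\big(\varphi(y)+\varphi^*(u)-\langle u,w\rangle\big),$$
and $\varphi(y)\le\frac12$. □

The next lemma is the main estimate. Its two cases produce the two terms of (1.4).

**Lemma 3.2.** *Assume that $0<\delta\le1$, $\gamma(x_\lambda)\le3$ and $\Delta_\lambda(w)\le6\delta$. Then $\operatorname{Halve}(\lambda,\delta,w)$ returns a point $v$ with $\Delta_\lambda(v)\le\delta/2$, and all its runs satisfy*
$$N\le c\big(1+\min\{\delta^{-d},\ \delta^{2a-1}L/\lambda\}\big).\tag{3.1}$$

*Proof.* A point accepted in (c) has $\Delta_\lambda\le\delta/2$, and every point with $\Delta_\lambda\le\delta/4$ is accepted. It therefore suffices to find a run which satisfies (3.1) and produces a point of the latter kind.

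By Lemma 3.1 (i) and (2.2), both $\gamma(w)$ and $\sigma(-Bw)$ are at most $3+\sqrt{12}$. Lemma 3.1 (i) and Lemma 2.2 (i), (iii) then give
$$\|w-x_\lambda\|\le c\delta^a,\qquad\|Bw-Bx_\lambda\|\le c\delta^b.\tag{3.2}$$

Let $\Gamma\ge1$ be a number to be fixed later. The constants $c$ below do not depend on $\Gamma$. Consider the first $k\ge2\Gamma$ for which $N=2^k$ satisfies at least one of
$$\text{(I)}\quad N\ge2\Gamma\delta^{a+b-1},\qquad\qquad\text{(II)}\quad N\ge2\Gamma\delta^{2a-1}L/\lambda.$$
Let $s$ be the power of two in $[\Gamma\delta^{2a},2\Gamma\delta^{2a})$. Then $\delta\le s\le k$, so this run is performed unless the procedure has already stopped. We have
$$\Gamma\delta^{2a-1}\le\tau N<2\Gamma\delta^{2a-1}.\tag{3.3}$$
Thus $\tau\le\delta^{a-b}$ under (I), and $\tau L/\lambda\le1$ under (II). Put $z^*=x_\lambda+\tau Bx_\lambda$. By (3.2) and the Lipschitz continuity of $B$, in both cases
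$$\|z_0-z^*\|\le c\delta^a.\tag{3.4}$$

We first study the run without errors. Let $J=(I+\tau B)^{-1}$ and
$$T=(2\operatorname{prox}_{\tau\varphi}-I)(2J-I).$$
Then $T$ is nonexpansive and $Tz^*=z^*$. Let $\{\bar z_n\}$ be the sequence of Lemma 2.5 with $\bar z_0=z_0$, and put
$$\bar w=J\bar z_N,\qquad\bar u=-B\bar w,\qquad\bar y=\operatorname{prox}_{\tau\varphi}(\bar w+\tau\bar u),\qquad j=\bar u+(\bar w-\bar y)/\tau.$$
Then $j\in\partial\varphi(\bar y)$. Since $2\bar w-\bar z_N=\bar w+\tau\bar u$, we also have $\bar z_N-T\bar z_N=2(\bar w-\bar y)$. Write $\rho=\|\bar w-\bar y\|$. Lemma 2.5, (3.3) and (3.4) yield
$$\rho\le\frac{c\delta^a}{N},\qquad\|\bar u-j\|=\frac\rho\tau\le\frac{c\delta^{1-a}}\Gamma.\tag{3.5}$$
By nonexpansiveness, $\bar w$ and $\bar y$ lie within $\|z_0-z^*\|$ of $x_\lambda$. Since $\sigma(j)=\gamma(\bar y)$, it follows from (3.4) and (3.5) that $\bar w,\bar y,j,\bar u$ are bounded by a constant $c$. So Lemma 2.2 applies to them.

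*Case 1: (I) holds.* Then $\rho\le c\delta^{1-b}/\Gamma$. By (2.3), Lemma 2.2 (ii), (iv) and $a+b\le1$,
$$\Delta_\lambda(\bar w)=\Phi(\bar w,j)+\Phi(\bar y,\bar u)+\frac{\rho^2}\tau\le c\rho^{\frac1{1-b}}+c\Big(\frac\rho\tau\Big)^{\frac1{1-a}}+\frac{\rho^2}\tau\le\frac{c\delta}\Gamma.$$

*Case 2: (II) holds.* Then $\|B\bar y+j\|\le L\rho/\lambda+\rho/\tau\le2\rho/\tau$. In particular, $B\bar y$ is bounded by a constant. By Lemma 2.2 (iv),
$$\Delta_\lambda(\bar y)=\Phi(\bar y,-B\bar y)\le c\Big(\frac\rho\tau\Big)^{\frac1{1-a}}\le\frac{c\delta}\Gamma.$$

Next, we estimate the errors. We have $w_n=Jz_n'$ for some $z_n'$ with $\|z_n'-z_n\|\le\eta$. Hence
$$\|w_n-Jz_n\|\le\eta,\qquad\|y_n-\operatorname{prox}_{\tau\varphi}(2Jz_n-z_n)\|\le3\eta.$$
So $z_n+2(y_n-w_n)$ is within $8\eta$ of $Tz_n$, and induction gives $\|z_n-\bar z_n\|\le8n\eta$. The mappings $J$, $\tau BJ=I-J$ and $\operatorname{prox}_{\tau\varphi}(2J-I)$ are nonexpansive. Therefore
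$$\max\{\|w_N-\bar w\|,\ \tau\|Bw_N-B\bar w\|,\ \|y_N-\bar y\|\}\le11N\eta=\frac{11\delta\min\{1,\tau\}}N.$$
In Case 2, we also get $\|By_N-B\bar y\|\le\|y_N-\bar y\|/\tau\le11\delta/N$.

Now $\Phi$ is Lipschitz continuous on bounded sets and $N\ge\Gamma$. Hence $\Delta_\lambda(w_N)\le c\delta/\Gamma$ in Case 1, and $\Delta_\lambda(y_N)\le c\delta/\Gamma$ in Case 2. Choose $\Gamma=\max\{1,4c\}$. Then the run succeeds, and its $N$ satisfies (3.1). □

**Theorem 3.1.** *Let $(A,C)$ be admissible and $0<\varepsilon\le\min\{G,L\}$. Then Algorithm 3.1 returns an $\varepsilon$-solution of VIP (1.1) after $O(\mathcal N\ell^4)$ projections onto $C$ and $O(\ell^6L/\varepsilon)$ evaluations of $A$, where $\mathcal N$ is given by (1.4).*

*Proof.* We first check that Lemma 3.2 applies to every call. All multipliers used by the algorithm lie in $(\varepsilon/2,3G]$. Suppose that a call $\operatorname{Solve}(\mu,w)$ starts with
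$$\gamma(x_\mu)\le3,\qquad\Delta_\mu(w)\le6.\tag{3.6}$$
Then Lemma 3.2 applies successively, and the output $v$ satisfies
$$\Delta_\mu(v)\le\frac\varepsilon{16\mu}\le\frac18,\qquad|\gamma(v)-\gamma(x_\mu)|\le\frac12.\tag{3.7}$$

In Step 1, we have $\gamma(x_\lambda)\le\frac12$ and $\Delta_\lambda(0)\le\frac18$. So (3.6) holds, and (3.7) shows that $w\in C$.

Suppose now that Step 2 is entered with $w\in C$ and $\Delta_\lambda(w)\le\frac18$, and let $\mu\in[\lambda/2,\lambda]$. Lemma 3.1 gives $\gamma(x_\lambda)\le\frac32$ and $\gamma(x_\mu)\le3$. For $u=-Aw/\lambda$, formula (2.2) gives $\sigma(u)\le\frac32$ and $\langle u,w\rangle\ge-\frac18$. Hence
$$\Delta_\mu(w)=\Phi(w,\lambda u/\mu)\le\tfrac12+\tfrac92+\tfrac14<6.$$
By induction, (3.6) and (3.7) hold for all calls in Steps 2 and 3.

Next, we prove that the output is an $\varepsilon$-solution. It belongs to $C$ by construction. If it is returned in Step 2, then Lemma 3.1 (iii) bounds its gap by $\lambda/2+\varepsilon/16\le\varepsilon$.

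Otherwise, at the end of Step 3 we have $1<\gamma(w_-)\le\frac72$, so $0<\varphi(w_-)-\frac12\le6$. By Lemma 3.1 (iii), (3.7) and $\lambda_+-\lambda_-\le\varepsilon/16$, both $v=w_+$ and $v=w_-$ satisfy
$$\langle Ay,v-y\rangle+\lambda_+\big(\varphi(v)-\tfrac12\big)\le\frac{7\varepsilon}{16},\quad\forall y\in C.\tag{3.8}$$
The left side is convex in $v$, so (3.8) also holds for the output $x$ of Step 4. This point is within $r\varepsilon/(2\lambda_+)$ of a point outside $C$. Consequently,
$$\tfrac12-\varphi(x)\le1-\gamma(x)\le\frac{\varepsilon}{2\lambda_+},$$
and (3.8) gives $\operatorname{Gap}(x)\le\varepsilon$.

Finally, we count the operations. There are $O(\ell)$ calls of Solve, $O(\ell^2)$ calls of Halve and $O(\ell)$ further membership tests. In each call $\operatorname{Halve}(\lambda,\delta,w)$ we have $\lambda\delta>\varepsilon/16$, whence
$$\delta^{-1}\le48G/\varepsilon,\qquad\delta^{2a-1}L/\lambda\le16\,\delta^{2a}L/\varepsilon.$$
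Put $\delta_0=(\varepsilon/L)^{1/(d+2a)}$ and note that $\omega=d/(d+2a)$. If $\delta\ge\delta_0$, then $\delta^{-d}\le(L/\varepsilon)^\omega$. If $\delta\le\delta_0$, then $\delta^{2a}L/\varepsilon\le(L/\varepsilon)^\omega$. So (3.1) gives $N=O(\mathcal N)$ in every run. In particular, $k=O(\ell)$, and there are $O(\ell)$ values of $s$ for each $k$.

In every run, (3.2), Lemma 2.5 and $\|z_n-\bar z_n\|\le8n\eta$ give $\|z_n\|\le c(1+\tau)$. Also $1/N\le\tau\le k/\delta$. Thus all norms, Lipschitz constants and inverse tolerances occurring in (b) and (c) are bounded by a constant times a fixed power of $(G+L)/\varepsilon$. All logarithms in Lemmas 2.3 and 2.4 are therefore $O(\ell)$.

It follows that one run makes $O(N\ell)$ projections, and that its number of evaluations of $A$ is
$$O\big(N(1+\tau L/\lambda)\ell^2\big)=O\big((N+sL/\varepsilon)\ell^2\big).$$
We sum over the dyadic values of $s$ and $N$, and use $\mathcal N\le L/\varepsilon$. One call of Halve then costs $O(\mathcal N\ell^2)$ projections and $O(\ell^4L/\varepsilon)$ evaluations. Multiplying by the number of calls proves the theorem. □

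We now turn to the lower bound. A *deterministic method* is given $\varepsilon$, the parameters of the class and the whole operator $A$. It learns about $C$ only by asking for projections $P_Cz$. Each query $z\in H$, and the final output, may be an arbitrary function of these data and of the earlier answers.

**Theorem 3.2.** *Let $H$ be infinite dimensional. There is $K_0=K_0(p,q)$ with the following property. If $K\ge K_0$, $r\le\frac14$ and $0<\varepsilon\le\min\{G,L\}$, then every deterministic method which returns an $\varepsilon$-solution for all admissible pairs makes more than $\mathcal N/864-3$ projections for some admissible pair. In this pair, $A$ can be taken affine with a skew-adjoint linear part.*

*Proof.* Put
$$\delta=\max\Big\{\frac{14\varepsilon}G,\Big(\frac{36\varepsilon}L\Big)^{\frac1{1/p+1/q}}\Big\},\qquad m=\Big\lfloor\frac{\delta^{-d}}{24}\Big\rfloor.$$
Since $d,\omega\le1$, we have $\delta^{-d}\ge\mathcal N/36$, so $m-2>\mathcal N/864-3$. We may assume that $m\ge3$. Then $\delta<1$ and $m\ge\delta^{-d}/48$. It suffices to show that $n=m-3$ projections are not enough. A method which stops earlier is padded with unused queries.

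We first construct the sets. Write $H=\mathbb R\oplus E$, and regard $E$ as a complex Hilbert space whose inner product has real part $\langle\cdot,\cdot\rangle$. Let $\psi(s)=s^q$ if $q<\infty$, and $\psi(s)=\max\{2s-1,0\}^2$ if $q=\infty$. For a finite dimensional real subspace $V\subset E$, put $Q=I-P_V$ and
$$C_V=\{(t,x):4t^2+\psi(2\|x\|)+\|Qx\|^p\le1\}.$$
Then $\frac14\mathbb B\subset C_V\subset\mathbb B$. The function $4t^2+\psi(2\|x\|)$ has a Lipschitz gradient on bounded sets. Together with (2.1), this verifies the hypotheses of Lemma 2.1 with $M$ depending only on $p$ and $q$. So $C_V\in\mathcal C(p,q,K_0,\frac14)$ with $K_0=2M$.

The condition defining $C_V$ involves only $t$, $\|P_Vx\|$ and $\|Qx\|$, through a formula independent of $V$. Hence
$$P_{C_V}(t,x)=(t',\ \alpha P_Vx+\beta Qx),\tag{3.9}$$
where the numbers $t',\alpha,\beta$ depend only on $t$, $\|P_Vx\|$ and $\|Qx\|$.

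For complex orthonormal vectors $e_1,\dots,e_{m+1}$, to be chosen below, let $V$ be the real span of
$$v_k=(e_k+ie_{k+1})/\sqrt2,\qquad k=1,\dots,m.$$
These vectors are orthonormal for $\langle\cdot,\cdot\rangle$. With $v_0=v_{m+1}=0$, they satisfy
$$P_V(iv_k)=\tfrac12(v_{k-1}-v_{k+1}).\tag{3.10}$$

Next, we construct the operator. Fix $e_1$ and $e_2$, and put
$$\rho=4m\delta^{1/p},\qquad L'=\frac{3\varepsilon}{\rho\,\delta^{1/p}},\qquad h=\frac{\rho}{2\sqrt m}v_1,\qquad A(t,x)=\Big(-\frac{12\varepsilon}\delta,\ L'(ix-h)\Big).$$
The linear part of $A$ is skew-adjoint, and
$$L'\le36\varepsilon\delta^{-1/p-1/q}\le L,\qquad\|A0\|\le\frac{12\varepsilon}\delta+\frac{3\varepsilon}{2\delta^{1/p}}\le G.$$
So $(A,C_V)$ is admissible. Moreover, $\rho\le\delta^{1/q}/6$, which gives $\psi(2\rho)\le\delta/9$.

We choose the remaining vectors while the method runs. Each new $e_k$ is taken complex orthogonal to its predecessors and to the $E$-components of all queries made so far. After the $j$-th query $(t_j,x_j)$, we choose $e_{j+2}$. Whatever the later choices are,
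$$P_Vx_j=\sum_{k\le j+1}\langle x_j,v_k\rangle v_k.$$
By (3.9), the answer to this query is already determined, and it is correct for the final set $C_V$. After $n$ queries, the method returns a point $(t,x)$. We choose $e_m$ and $e_{m+1}$ complex orthogonal to $x$ as well. Then $\langle x,v_m\rangle=0$.

Suppose that $(t,x)\in C_V$, and put $D=\|Qx\|$. Then $t\le\frac12\sqrt{1-D^p}\le\frac12-\frac14D^p$. We test the gap at the point $(t^*,y)$ given by
$$t^*=\frac{1-\psi(2\rho)}2,\qquad y=\frac\rho{\sqrt m}\sum_{k=1}^mv_k.$$
It belongs to $C_V$, since $\|y\|=\rho$ and $Qy=0$. By (3.10), $P_V(iy)=h-\frac\rho{2\sqrt m}v_m$. Therefore
$$\langle iy-h,x-y\rangle=\langle Q(iy),Qx\rangle+\langle h,y\rangle\ge-\rho D+\frac{\rho^2}{2m}.$$
With $X=D\delta^{-1/p}$, we obtain
$$\begin{aligned}\operatorname{Gap}(t,x)&\ge\frac{12\varepsilon}\delta\Big(\frac{D^p}4-\frac{\psi(2\rho)}2\Big)+L'\Big(\frac{\rho^2}{2m}-\rho D\Big)\\&\ge\varepsilon\Big(3X^p-\frac23+6-3X\Big)>2\varepsilon,\end{aligned}$$
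because $X^p-X\ge-1$ for $X\ge0$. So the output is not an $\varepsilon$-solution. □

**Remark 3.1.** Let $H$ be infinite dimensional and $G\ge L$. Then the number of operator evaluations in Theorem 3.1 is also optimal among deterministic methods, up to logarithmic factors. This is a bound of the classical type [16, 17], and it holds already for $C=\mathbb B$, which belongs to all our classes.

Indeed, given a method which makes $n$ evaluations, regard $H$ itself as a complex space, put $m=2n+3$, and take
$$Ax=L\Big(P_V(iP_Vx)-\frac{v_1}{2\sqrt m}\Big).$$
Choose two new vectors $e_k$ after each evaluation and after the output $x$, as above. The test point $y=m^{-1/2}\sum_kv_k$ then gives $\operatorname{Gap}(x)\ge L/(2m)$. In particular, a method which projects once for every bounded number of evaluations needs of the order of $L/\varepsilon$ projections on each of our classes.

The saving of projections is compatible with strong convergence. The limit below is the one selected in [19] when the fixed point mapping there is the identity.

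**Corollary 3.1.** *Let $(A,C)$ be admissible, and let $F:H\to H$ be Lipschitz continuous and $\mu$-strongly monotone with $\mu>0$. Let $x_n$ be the output of Algorithm 3.1 for the operator $A_n=A+2^{-n}F$ and the accuracy $2^{-n}/n$. Then $\{x_n\}$ converges strongly to the unique point $x^\dagger\in VI(C,A)$ such that*
$$\langle Fx^\dagger,y-x^\dagger\rangle\ge0,\quad\forall y\in VI(C,A).$$
*Moreover, $\operatorname{Gap}(x_n)=O(2^{-n})$, and $x_1,\dots,x_n$ are computed with $O(n^52^{\theta n})$ projections. Here the constants also depend on $A$ and $F$.*

*Proof.* The gap estimate holds because $F$ is bounded on $C$, and the count follows from Theorem 3.1. Let $v_n$ be the solution of the VIP for $A_n$ on $C$. Testing the gap for $A_n$ at $y=(x_n+v_n)/2$ gives
$$2^{-n}/n\ge\langle A_ny,y-v_n\rangle\ge2^{-n}\mu\|x_n-v_n\|^2/4.$$
So $\|x_n-v_n\|\to0$.

The convergence $v_n\to x^\dagger$ is classical [3]. Monotonicity gives $\langle Fv_n,v_n-x^\dagger\rangle\le0$, and hence
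$$\mu\|v_n-x^\dagger\|^2\le\langle Fx^\dagger,x^\dagger-v_n\rangle.$$
Every weak cluster point of $\{v_n\}$ has gap zero, so it belongs to $VI(C,A)$. The upper limit of the right side is therefore nonpositive. □

## 4. THE EXAMPLE

In this section, we work out the exponent for two families of sets whose projections have no closed form in general.

**Example 4.1.** Let $H=L^2([0,1])$, and let $A:H\to H$ be any monotone Lipschitz operator. Let $(Sx)(t)=\int_0^tx(s)\,ds$, so that $\|S\|\le1$. For $1\le p\le2$, consider the joint bound on a control $x$ and its state $Sx$,
$$C_p=\{x\in H:f(x)\le1\},\qquad f(x)=\int_0^1\big(|x(t)|^2+|(Sx)(t)|^p\big)\,dt.$$
Since $\|x\|^2\le f(x)\le\|x\|^2+\|x\|^p$, we have $\frac12\mathbb B\subset C_p\subset\mathbb B$, and the subgradients of $f$ are bounded on $C_p$. Applying (2.1) pointwise gives
$$\|z-y\|^2\le D_f(z,y)\le\|z-y\|^2+c_p\|z-y\|^p.$$
By Lemma 2.1, $C_p$ is $p$-smooth and $2$-convex. Theorem 3.1 applies with $\theta=(2-p)/(2+p)$.

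Next, let $C'=C_0+\frac12\mathbb B$, where $C_0$ is any closed convex set with $0\in C_0\subset\frac12\mathbb B$. If $\nu$ is a unit normal to $C'$ at $y$, then $C'$ contains the ball of radius $\frac12$ centered at $y-\nu/2$. For $\langle\nu,z-y\rangle\le0$, it follows that
$$\operatorname{dist}(z,C')\le\sqrt{\tfrac14+\|z-y\|^2}-\tfrac12\le\|z-y\|^2.$$
So $C'\in\mathcal C(2,\infty,2,\frac12)$, and Theorem 3.1 applies with $\theta=\frac12$.

The table lists the resulting bounds on the number of projections, without constants and logarithmic factors.

| Feasible set | $(p,q)$ | Tseng's method | Algorithm 3.1 |
|---|---|---|---|
| general body | $(1,\infty)$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| $C'$ | $(2,\infty)$ | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}$ |
| $C_1$ | $(1,2)$ | $\varepsilon^{-1}$ | $\varepsilon^{-1/3}$ |
| $C_{3/2}$ | $(3/2,2)$ | $\varepsilon^{-1}$ | $\varepsilon^{-1/7}$ |
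| $C_2$ | $(2,2)$ | $\varepsilon^{-1}$ | $1$ |

By Theorem 3.2, no deterministic method improves the exponents in the last column on the corresponding classes of sets, although an individual set may be easier. The table records asymptotic bounds and not measured performance. We have not tried to optimize the constants or the powers of the logarithm.
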